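\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\E}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathbb K}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\id}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\SL}{\mathfrak{sl}}

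\title{Quantum channels with no zero-error capacity\\ and doubly exponentially small errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly positive Markov kernel on a finite set satisfies a reverse hypercontractivity inequality that is uniform over its tensor powers. A related fact in coding theory is that a finite classical channel with vanishing zero-error capacity cannot send even one bit with superexponentially small error. We show that the quantum versions of both statements are false, even if strict positivity is assumed for every tensor power. We construct explicit finite-dimensional memoryless channels for which no two inputs are perfectly distinguishable at any blocklength, and which transmit quantum information with error $2^{-2^{\Omega(n)}}$ at every rate below their positive quantum capacity. The gap between the classical and quantum capacities can be made arbitrarily small. We also obtain a unital self-adjoint channel each of whose tensor powers is reverse hypercontractive between a positive and a negative exponent, although no such pair of exponents works for all powers, even with an exponential loss. The codes perform repeated squaring along a chain of entangled inputs, and a $2$-adic valuation rules out exact codes. For channels with Gaussian rational Choi matrix and no zero-error capacity we give a triply exponential lower bound on the error. Without the arithmetic assumption, the decay can be arbitrarily fast along a subsequence.
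\end{abstract}

%******************************************************************************
\section{Introduction}

Consider a Markov kernel $T$ on a finite set, all of whose transition probabilities are positive, and let $\pi$ be its stationary distribution. For a positive function $f$ of $n$ variables put $\|f\|_p=(\E f^p)^{1/p}$, where the expectation is under $\pi^{\otimes n}$. Then there are exponents $p<0<q<1$ such that
\begin{align}\label{eq:classical}
\|T^{\otimes n}f\|_p\geq \|f\|_q \qquad \text{for all } n\geq 1 \text{ and } f>0.
\end{align}
Such inequalities originate with Borell~\cite{Bor82}, and this general form is due to Mossel, Oleszkiewicz and Sen~\cite{MOS13}. Since the exponents have opposite signs, we call~\eqref{eq:classical} reverse hypercontractivity \emph{across zero}. Combined with the reverse H\"older inequality, it says that the stationary product chain moves from a set $A$ to a set $B$ with probability at least $(\pi^{\otimes n}(A)\pi^{\otimes n}(B))^K$, where $K$ does not depend on $n$. Thus the assumption that no transition is impossible yields a quantitative bound in every dimension. Liu, van Handel and Verd\'u~\cite{LHV17} made reverse hypercontractivity a general tool for converse theorems.

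For singletons the bound reads $c^n$ for some $c>0$, and this case is a basic fact of coding theory. A classical channel has vanishing zero-error capacity exactly when any two letters can produce a common output~\cite{Sha56}. Two words of length $n$ are then confused with probability at least $c^n$, so the \emph{reliability function}, the optimal exponential rate of decay of the error, is finite at all positive rates. More generally, it is finite above the zero-error capacity~\cite{SGB67}. The same holds for classical-quantum channels; see~\cite{Dal13}.

\paragraph{The quantum problem:}
Quantum reverse hypercontractivity was introduced by Cubitt, Kastoryano, Montanaro and Temme~\cite{CKMT15}. Beigi, Datta and Rouz\'e~\cite{BDR20} took up its tensorization. They obtained bounds independent of $n$ for products of generalized depolarizing channels and applied them to strong converses. Their work raises the question of which quantum channels admit such bounds.

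One obstruction is known. A tensor product of strictly positive quantum channels need not be strictly positive, and this is the mechanism behind the superactivation of zero-error capacity~\cite{DMR08,Duan09,CCH11}. It is natural to expect that there is no other obstruction. In coding terms the question is the following. If no number of uses of a quantum channel can send a bit without error, must the error be at least exponentially small?

\subsection{Our results}

The answer is no, and the failure can extend all the way to capacity. Our main result, Theorem~\ref{thm:main}, gives for each integer $r\geq 10$ an explicit channel $\cN$ with input dimension $2^{r+2}+820$ whose zero-error classical capacity, quantum capacity and classical capacity satisfy
$$C_0(\cN)=0,\qquad Q(\cN)=r,\qquad r\leq C(\cN)\leq \log(2^r+822),$$
and such that for all $0\leq k\leq n-2$,
\begin{align}\label{eq:headline}
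n \text{ uses of } \cN \text{ transmit } r(n-k-1) \text{ qubits with error at most } 6\cdot 2^{-2^k}.
\end{align}
The error is measured in diamond norm, and the codes use neither feedback nor shared entanglement. Hence the error decays doubly exponentially at every rate below $Q(\cN)$. The classical and quantum reliability functions are both infinite on $(0,r)$, although not a single bit can be sent perfectly.

Theorem~\ref{thm:RHC} gives the corresponding statement about norms. There is a unital self-adjoint channel $\Phi$ such that every $\Phi^{\otimes n}$ is strictly positive and reverse hypercontractive across zero, while the inequality $\|\Phi^{\otimes n}(X)\|_p\geq c^n\|X\|_q$ fails for large $n$ whatever $p<0<q$ and $c>0$ are. The reference state here is maximally mixed. In Corollary~\ref{cor:testing} we deduce that a classical strong converse for distributed hypothesis testing~\cite{SP92} fails for quantum states if its positivity assumption is imposed only on local measurement outcomes.

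Finally, we ask how fast the error can decay when $C_0=0$. For channels with Choi matrix over $\QQ(i)$ and input dimension $d$, it is at least $2^{-2^{O(d^n)}}$ (Proposition~\ref{prop:lower}). We do not close the gap between two and three exponentials. If transcendental entries are allowed, it can fall below any prescribed sequence for infinitely many $n$ (Proposition~\ref{prop:fast}).

\subsection{Ideas of the proof and earlier work}

The input space of $\cN$ is a direct sum of three blocks. The \emph{seed} block carries a qubit whose noise is governed by a number $m$. The \emph{amplifier} block, when its input is entangled with that of the preceding use, replaces $m$ by $m^2/2$. Starting from $m=1/2$, a chain of $k$ amplifiers produces a Bell pair with doubly exponentially small error. The \emph{data} block consumes one Bell pair and transmits $r+1$ qubits perfectly, one of which supplies the Bell pair for the next use.

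The difficulty is to show that no other way of entangling the inputs gives an exact code. We do this by measuring size differently. The numbers $1/2,1/8,1/128,\dots$ tend to zero in $\mathbb R$, but they are large $2$-adically. After reduction modulo $2$, the equations for perfect distinguishability can be refuted one channel use at a time. This proves that certain complex numbers are non-zero without bounding their absolute values from below.

Several ingredients have precedents. Duan~\cite{Duan09} found channels with $C_0=0$ that transmit many qubits perfectly with the help of one Bell pair, and recycling the pair is the catalytic coding of Brun, Devetak and Hsieh~\cite{BDH14}. Our data block combines these two ideas. Algebraic control of all tensor powers appears in~\cite{CCH11}, by way of generic choices. Repeated squaring is a standard source of small numbers in real algebraic geometry; see~\cite[Example~13]{JPT13}, where the number of squarings grows with the size of the system. Here one fixed channel performs arbitrarily many. Extending a $2$-adic valuation to treat a problem over the reals is familiar from Monsky's theorem~\cite{Mon70}. Superexponential errors were found by Bunth, Mar\'oti, Mosonyi and Zimbor\'as~\cite{BMMZ23} in the discrimination of correlated states of a spin chain, whereas our channel is memoryless. The recent strong converses of~\cite{CT26,BT26} concern rates above capacity and are not affected by our results.

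%******************************************************************************
\section{Notations}

All Hilbert spaces are finite-dimensional, and logarithms are in base $2$. We write $\cB(\cH)$ for the operators on $\cH$, $\II$ for the identity operator, $\id$ for the identity superoperator and $\tau$ for the normalized trace. The $a\times a$ matrices are denoted by $M_a$, the traceless ones by $\SL_a$, and the matrix units by $E_{ij}$, with indices starting from $0$. The vector $\ket{\Omega_a}=a^{-1/2}\sum_i\ket{ii}$ satisfies
\begin{align}\label{eq:omega}
\bra{\Omega_a}X\otimes Y\ket{\Omega_a}=a^{-1}\tr(Y^TX).
\end{align}
The operator, completely bounded and diamond norms are $\|\cdot\|$, $\|\cdot\|_{\rm cb}$ and $\|\cdot\|_\diamond$. For $X>0$ and $p\neq0$ we put $\|X\|_p=\tau(X^p)^{1/p}$. This is the weighted norm of~\cite{BDR20} for the maximally mixed state. A superoperator is \emph{strictly positive} if it maps every non-zero $X\geq0$ to a positive definite operator.

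\subsection{Confusability spaces}

A channel is a completely positive trace-preserving map. We call it \emph{rational} if its Choi matrix has entries in $\QQ(i)$. If $\cN$ has Kraus operators $K_a$, its \emph{confusability space} is $\cS=\spn\{K_a^\dagger K_b\}$~\cite{Duan09,DSW13}. This space is an operator system: it contains $\II$ and is closed under adjoints. The confusability space of $\cN^{\otimes n}$ is $\cS^{\otimes n}$. Since
\begin{align}\label{eq:overlap}
\tr\big[\cN(\ket\psi\bra\psi)\,\cN(\ket{\psi'}\bra{\psi'})\big]=\sum_{a,b}\big|\bra\psi K_a^\dagger K_b\ket{\psi'}\big|^2,
\end{align}
we have $C_0(\cN)=0$ if and only if, for every $n$ and all non-zero $\psi,\psi'$, some $M\in\cS^{\otimes n}$ satisfies $\bra\psi M\ket{\psi'}\neq0$.

The next lemma is~\cite[Lemma~2]{Duan09}, with attention paid to the field of definition.

\begin{lemma}\label{lem:realize}
Every operator system $\cS$ is the confusability space of a channel. If $\cS$ is spanned by matrices over $\QQ(i)$, the channel can be chosen rational.
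\end{lemma}

\begin{proof}
Take Hermitian $A_1,\dots,A_N$ of norm less than $1$ that span $\cS$, and factor $(\II\pm A_a)/(2N)=R_{a,\pm}^\dagger R_{a,\pm}$. The Kraus operators $\ket{a,\pm}\otimes R_{a,\pm}$ define the required channel. In the rational case choose the $A_a$ over $\QQ(i)$. A positive definite matrix over $\QQ(i)$ is congruent over that field to a positive rational diagonal matrix, and each positive rational is a sum of four rational squares. So the $R_{a,\pm}$ can be taken to be rectangular matrices over $\QQ(i)$.
\end{proof}

\subsection{Codes}

We say that $n$ uses of $\cN$ \emph{transmit $b$ qubits with error $\varepsilon$} if there are channels $\mathcal E$ and $\cD$ with $\|\cD\circ\cN^{\otimes n}\circ\mathcal E-\id\|_\diamond\leq\varepsilon$, where $\id$ acts on $b$ qubits. Such a code also sends $b$ bits with maximal error probability at most $\varepsilon$. We will obtain decoders from the information-disturbance theorem of Kretschmann, Schlingemann and Werner.

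\begin{prop}{\rm\cite{KSW08}}\label{prop:KSW}
Let $\cM$ be a channel whose complementary channel is within diamond distance $\delta$ of a constant channel. Then there is a channel $\cD$ with $\|\cD\circ\cM-\id\|_\diamond\leq2\sqrt\delta$.
\end{prop}

%******************************************************************************
\section{Construction of the channel}\label{sec:construction}

The construction depends on integers $s\geq1$ and $r$ with $2^r\geq400(s+1)$, an even integer $\gamma$, and a real number $m_0$ that is either $1/2$ or transcendental. Put
$$\varphi(m)=\frac{m^2-\gamma}{2},\qquad m_{k+1}=\varphi^{s}(m_k),$$
where $\varphi^j$ is the $j$-th iterate. The \emph{standard choice} is $\gamma=0$ and $m_0=1/2$, for which
\begin{align}\label{eq:mk}
m_k=2\cdot2^{-2^{sk+1}}.
\end{align}
The standard choice with $s=1$ suffices for~\eqref{eq:headline}.

\subsection{The seed}

Let $W=\CC^2\otimes\CC^{10}=\CC^{20}$, with $\ket a\otimes\ket i=\ket{10a+i}$. There are $40$ pairs $0\leq i<j\leq9$ with $i+j\neq9$. Choose $39$ distinct ones, denoted $(i_c,j_c)$ for $0\leq c\leq38$, and define real symmetric matrices on $W$ by
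$$u_c=\II_2\otimes(E_{i_cj_c}+E_{j_ci_c}),\qquad v_c=\sum_{\substack{0\leq i,j\leq19\\ i+j=c}}E_{ij}.$$
The $v_c$ form a basis of the Hankel matrices. For real $m$ define the operator system
$$\cT_m=\spn\big(\{\II\}\cup\{u_c+mv_c:\ 0\leq c\leq38\}\big).$$
The seed block is $\cH_1=W$, with the operator system $\cS_1=\cT_{m_0}$.

We need coordinates on $\cT_m$ that do not depend on $m$. For $t\in M_{20}$ and $(i,j)=(i_c,j_c)$ let
$$\lambda_c(t)=\begin{cases}t_{i,j}-t_{0,\,i+j}&\text{if } i+j\geq10,\\ t_{10+i,\,10+j}-t_{i+j+1,\,19}&\text{if } i+j\leq8.\end{cases}$$
In both cases the two entries lie on the same antidiagonal and off the main diagonal, and the second one lies outside the two diagonal $10\times10$ blocks. Hence $\lambda_c$ vanishes on $\II$ and on all $v_{c'}$, while $\lambda_c(u_{c'})=\delta_{cc'}$. Every $t\in\cT_m$ therefore has the form
\begin{align}\label{eq:expand}
t=\beta\,\II+\sum_c\lambda_c(t)(u_c+mv_c),\qquad\beta\in\CC.
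\end{align}

When $m$ is small, $\cT_m$ acts almost trivially on a qubit.

\begin{lemma}\label{lem:qubit}
Let $J:\CC^2\to W$ be the isometry with $J\ket0=\ket0$ and $J\ket1=\ket{10}$, and let $\theta(t)=\frac12\tr(J^\dagger tJ)$. On $\cT_m$ the map $\Delta(t)=J^\dagger tJ-\theta(t)\II$ satisfies $\|\Delta\|_{\rm cb}\leq4|m|$.
\end{lemma}

\begin{proof}
We have $J^\dagger u_cJ=0$ for all $c$. By~\eqref{eq:expand},
$$\Delta(t)=m\lambda_{10}(t)\begin{pmatrix}0&1\\1&0\end{pmatrix}+m\,\frac{\lambda_0(t)-\lambda_{20}(t)}2\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Each $\lambda_c$ is a difference of two matrix entries, so $\|\lambda_c\|_{\rm cb}\leq2$.
\end{proof}

\subsection{The amplifier}

For $z\in\SL_2\otimes M_{10}$ define $\tilde z\in M_{20}$ by
$$\tr(\tilde z^Tt)=\sum_c\tr(z^Tv_c)\,\lambda_c(t),\qquad t\in M_{20}.$$
If $z$ has integer entries, so does $\tilde z$. The functional $\tr(z^T\,\cdot\,)$ vanishes on $\II_2\otimes M_{10}$, which contains $\II$ and all $u_c$. Thus~\eqref{eq:expand} gives
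\begin{align}\label{eq:test}
\tr(z^Tt)=m\,\tr(\tilde z^Tt),\qquad t\in\cT_m.
\end{align}

Let $\cH_2=W\otimes\CC^{s+1}\otimes W$. Let $\cS_2$ be spanned by $\II$, the following operators, and their adjoints, where $a,b$ range over $M_{20}$:
\begin{align}
&a\otimes(E_{ij}-E_{ji})\otimes b,&&0\leq i<j\leq s,\label{eq:A}\\
&a\otimes(E_{jj}-\gamma E_{00}-2E_{0,j+1})\otimes b,&&1\leq j<s,\label{eq:B}\\
&a\otimes\big((E_{ss}-\gamma E_{00})\otimes v_c+2E_{00}\otimes u_c\big),&&0\leq c\leq38,\label{eq:C}\\
&(z\otimes E_{00}-\tilde z\otimes E_{01})\otimes b,&&z\in\SL_2\otimes M_{10}.\label{eq:D}
\end{align}
The sender will write $m$ and its iterates into the amplitudes of the middle factor. The operators~\eqref{eq:A}, \eqref{eq:B} and~\eqref{eq:D} have no effect when these amplitudes are correct, and~\eqref{eq:C} passes on the next value.

\begin{lemma}\label{lem:square}
For real $m$, let $\ket{\alpha_m}\in\CC^{s+1}$ be the unit vector proportional to $(1,m,\varphi(m),\dots,\varphi^{s-1}(m))$. Define the isometry $A_m:W\to W\otimes\cH_2$ by $A_m\ket\xi=\ket{\Omega_{20}}\otimes\ket{\alpha_m}\otimes\ket\xi$. Then
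$$A_m^\dagger(\cT_m\otimes\cS_2)A_m\subseteq\cT_{\varphi^s(m)}.$$
\end{lemma}

\begin{proof}
Let $t\in\cT_m$. By~\eqref{eq:omega},
$$A_m^\dagger(t\otimes a\otimes e\otimes b)A_m=\tfrac1{20}\tr(a^Tt)\,\bra{\alpha_m}e\ket{\alpha_m}\,b.$$
The identity of $\cS_2$ gives a multiple of $\II$. The operators~\eqref{eq:A} give zero because $\alpha_m$ is real. The operators~\eqref{eq:B} give zero because $\varphi^{j-1}(m)^2-\gamma=2\varphi^j(m)$, and~\eqref{eq:D} give zero by~\eqref{eq:test}. The operators~\eqref{eq:C} give multiples of
$$\big(\varphi^{s-1}(m)^2-\gamma\big)v_c+2u_c=2\big(u_c+\varphi^s(m)v_c\big).$$
The claim for their adjoints follows because $\cT_m$ and $\cT_{\varphi^s(m)}$ are closed under adjoints.
\end{proof}

\subsection{The data block and the full channel}

Let $\cH_3=\CC^2\otimes(\CC^2)^{\otimes(r+1)}$. Consider the following Pauli strings on its first three qubits:
$$\cG_1=\{III,\ XXI,\ ZIX,\ YXX\},\qquad\cG_2=\{III,\ XIZ,\ ZZI,\ YZZ\}.$$
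Each set spans a copy of $M_2$, and the two copies commute. So there is a second factorization $\cH_3\cong F_1\otimes F_2\otimes\CC^{2^r}$ in which $\cG_j$ consists of the Pauli operators of the qubit $F_j$.

The channel $\cN_3$ acts as follows. It draws, uniformly and independently, an index $j\in\{1,2\}$, a Clifford unitary $U'$ on the first qubit, and a Clifford unitary $U''$ on the other $r+1$ qubits (both modulo phases). It applies $U=U'\otimes U''$ and then a uniformly random element of $\cG_j$, which completely depolarizes $F_j$. It outputs the resulting state together with a classical record of $(j,U)$.

The confusability space of $\cN_3$ is spanned by the operators $U^\dagger gU$ with $g\in\cG_1\cup\cG_2$. Every $g\neq\II$ is non-trivial both on the first qubit and on the rest, and the Clifford group permutes the non-trivial Pauli strings transitively up to sign. This space is therefore
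$$\cS_3=\CC\,\II+\SL_2\otimes\SL_{2^{r+1}}.$$

By Lemma~\ref{lem:realize}, choose channels $\cN_1$ and $\cN_2$ with confusability spaces $\cS_1$ and $\cS_2$. Embed the outputs of $\cN_1,\cN_2,\cN_3$ in one common register of qubits. Let
$$\cH=\cH_1\oplus\cH_2\oplus\cH_3,\qquad d=\dim\cH=20+400(s+1)+2^{r+2},$$
and let $\Pi_i$ be the projection onto $\cH_i$. Our channel is
\begin{align}\label{eq:channel}
\cN(\rho)=\E_{g}\Big[\ket g\bra g\otimes\sum_{i=1}^3g_i\,\cN_i(\Pi_i\rho\,\Pi_i)\,g_i^\dagger\Big],
\end{align}
where $g=(g_1,g_2,g_3)$ is a uniformly random triple of Pauli strings on the common register.

\begin{lemma}\label{lem:space}
The confusability space of $\cN$ is
$$\cS=\{M\in\cB(\cH):\ \Pi_iM\Pi_i\in\cS_i\ \text{ for } i=1,2,3\}.$$
For the standard choice, $\cN$ can be taken rational.
\end{lemma}

\begin{proof}
If $K_{i,a}$ are the Kraus operators of $\cN_i$, the confusability space is spanned by the operators $\Pi_iK_{i,a}^\dagger g_i^\dagger g_jK_{j,b}\Pi_j$. For $i=j$ they span $\cS_i$. For $i\neq j$ the products $g_i^\dagger g_j$ span all matrices. Since any $Y:\cH_j\to\cH_i$ equals $\sum_{a,b}K_{i,a}^\dagger(K_{i,a}YK_{j,b}^\dagger)K_{j,b}$, we obtain the whole $(i,j)$ block.

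For the standard choice, $\cS_1$ and $\cS_2$ are spanned by rational matrices, so Lemma~\ref{lem:realize} gives rational $\cN_1$ and $\cN_2$. Conjugation by a Clifford unitary permutes the Pauli strings up to sign and is thus rational, and all probabilities involved are rational.
\end{proof}

%******************************************************************************
\section{Tensorization}

We prove two facts about $\cS^{\otimes n}$. It connects every pair of non-zero vectors, and it is nearly scalar on a large subspace. Together they show that reverse hypercontractivity across zero does not tensorize.

\subsection{No two inputs are perfectly distinguishable}

Let $\KK$ be any field. A linear space $\mathcal L$ of $a\times b$ matrices over $\KK$ is \emph{transitive} if for all non-zero $x\in\KK^a$ and $y\in\KK^b$ there is $M\in\mathcal L$ with $x^TMy\neq0$~\cite{DMR08}. Call $\mathcal L$ \emph{stably transitive} if $\mathcal L\otimes\cD$ is transitive for every transitive space $\cD$ over $\KK$. It is immediate that stable transitivity implies transitivity, and that it passes to larger spaces and to tensor products.

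\begin{lemma}\label{lem:stable}
Over any field, the following spaces are stably transitive: all $a\times b$ matrices, the Hankel matrices, and $\SL_a$ for $a\geq2$.
\end{lemma}

\begin{proof}
Let $\cD$ be transitive, and let $x=\sum_ie_i\otimes x_i$ and $y=\sum_je_j\otimes y_j$ be non-zero. It suffices to find $M$ in the given space, and indices with $x_i\neq0$ and $y_j\neq0$, such that $x^T(M\otimes D)y=x_i^TDy_j$ for all $D\in\cD$.

For the full space take any such indices and $M=E_{ij}$. For Hankel matrices take the largest $i$ with $x_i\neq0$ and the largest $j$ with $y_j\neq0$, and let $M$ be the indicator of the antidiagonal through $(i,j)$. For $\SL_a$ take $M=E_{ij}$ if the indices can be chosen distinct. Otherwise $x$ and $y$ are supported on the same single index $i$, and $M=E_{ii}-E_{ll}$ with $l\neq i$ works.
\end{proof}

\begin{theorem}\label{thm:transitive}
For every $n\geq1$ the space $\cS^{\otimes n}$ is transitive over $\CC$. In particular, $C_0(\cN)=0$.
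\end{theorem}

\begin{proof}
We use Chevalley's extension theorem~\cite[Theorem~10.2]{Mat86}: if $R$ is a subring of a field and $\mathfrak p$ is a prime ideal of $R$, then the field has a valuation ring $\cO\supseteq R$ whose maximal ideal $\mathfrak m$ satisfies $\mathfrak m\cap R=\mathfrak p$. Apply it to $R=\mathbb Z[1/m_0]\subset\CC$ and $\mathfrak p=(2,1/m_0)$. The ring $R$ is either $\mathbb Z$ or a polynomial ring over $\mathbb Z$, and in both cases $R/\mathfrak p=\mathbb F_2$. We obtain a valuation ring $\cO$ of $\CC$ with
$$2,\ \gamma,\ 1/m_0\in\mathfrak m.$$
Let $\KK=\cO/\mathfrak m$. For a complex matrix space $\mathcal L$, let $\mathcal L_{\KK}$ be the $\KK$-linear space obtained by reducing modulo $\mathfrak m$ those elements of $\mathcal L$ whose entries lie in $\cO$. We claim that $\cS_{\KK}$ is stably transitive, and we check the three blocks first.

The matrix $v_c+m_0^{-1}u_c\in\cS_1$ reduces to $v_c$, so $(\cS_1)_{\KK}$ contains the Hankel matrices. The space $(\cS_3)_{\KK}$ contains $\SL_2\otimes\SL_{2^{r+1}}$ over $\KK$. Both are stably transitive by Lemma~\ref{lem:stable}.

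For the amplifier, let $\cD$ be transitive over $\KK$, and let $x,y$ be non-zero vectors of the sizes appropriate to $(\cS_2)_{\KK}\otimes\cD$. Write $x_j,y_j$, for $0\leq j\leq s$, for their components along the middle factor $\KK^{s+1}$. There are three cases.
\begin{enumerate}
\item[(a)] For some $j\geq1$, both $x_j$ and $y_j$ are non-zero. The reductions of~\eqref{eq:B} and~\eqref{eq:C} span a space containing $a\otimes E_{jj}\otimes v_c$ for all $a$ and $c$. These give the values $x_j^T(a\otimes v_c\otimes D)y_j$ with $D\in\cD$.
\item[(b)] Case (a) does not occur, but $x_i\neq0$ and $y_j\neq0$ for some $i\neq j$. One of $i,j$ is positive, so $y_i=0$ or $x_j=0$. Only one term of~\eqref{eq:A} then contributes, and we get the values $x_i^T(a\otimes b\otimes D)y_j$ for all $a,b$.
\item[(c)] Neither case occurs, so the only non-zero components are $x_0$ and $y_0$. The second term of~\eqref{eq:D} does not contribute, and we get the values $x_0^T(z\otimes b\otimes D)y_0$ for all $b$ and all $z\in\SL_2\otimes M_{10}$.
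\end{enumerate}
In each case two non-zero vectors are paired by the tensor product of $\cD$ with stably transitive spaces, so one of the values is non-zero. Hence $(\cS_2)_{\KK}$ is stably transitive.

The off-diagonal blocks of $\cS$ are unrestricted. So for each $(i,j)$, the elements of $\cS_{\KK}$ supported in the $(i,j)$ block form a stably transitive space. Given non-zero vectors $x$ and $y$, we may choose a block in which both have non-zero components. This proves the claim, and it follows that $(\cS_{\KK})^{\otimes n}$ is transitive.

Now let $x,y\in\CC^{d^n}$ be non-zero. Divide each vector by an entry of smallest valuation. All entries then lie in $\cO$, and each vector has an entry equal to $1$, so both reductions are non-zero. By transitivity of $(\cS_{\KK})^{\otimes n}$ there are $N_1,\dots,N_n\in\cS$ with entries in $\cO$ such that
$$x^T(N_1\otimes\dots\otimes N_n)y\notin\mathfrak m.$$
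In particular this complex number is non-zero. Taking $x$ to be the complex conjugate of $\psi$ and $y=\psi'$, we conclude from~\eqref{eq:overlap} that $C_0(\cN)=0$.
\end{proof}

\subsection{An almost noiseless subspace}

\begin{prop}\label{prop:code}
Let $k\geq0$, $\ell\geq1$ and $n=k+\ell+1$. There are an isometry $V:(\CC^2)^{\otimes r\ell}\to\cH^{\otimes n}$ and a state $\omega$ on $\cB(\cH^{\otimes n})$ such that the map
$$\cS^{\otimes n}\ni M\longmapsto V^\dagger MV-\omega(M)\,\II$$
has completely bounded norm at most $4|m_k|$.
\end{prop}

\begin{proof}
Define isometries $B_j:W\to\cH_1\otimes\cH_2^{\otimes j}$ by $B_0=\II$ and $B_{j+1}=(B_j\otimes\II_{\cH_2})A_{m_j}$. By Lemma~\ref{lem:square} and induction,
\begin{align}\label{eq:chain}
B_k^\dagger(\cS_1\otimes\cS_2^{\otimes k})B_k\subseteq\cT_{m_k}.
\end{align}

Next define an isometry $L:(\CC^2)^{\otimes r\ell}\to\CC^2\otimes\cH_3^{\otimes\ell}$. It places the message in the last $r$ qubits of each copy of $\cH_3$. It prepares $\ket{\Omega_2}$ between the initial $\CC^2$ and the first qubit of the first copy, and between the second qubit of each copy and the first qubit of the next. The second qubit of the last copy is set to $\ket0$. Then
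\begin{align}\label{eq:catalytic}
L^\dagger(\II\otimes N)L=\tau(N)\,\II,\qquad N\in\cS_3^{\otimes\ell}.
\end{align}
By linearity it is enough to check this for a product $N\neq\II$ whose factors either equal $\II$ or lie in $\SL_2\otimes\SL_{2^{r+1}}$. Consider the leftmost factor of the second kind. Its first qubit is maximally entangled with a qubit on which $\II\otimes N$ acts trivially. Contracting this pair takes the partial trace of that factor over its first qubit, which is zero. Also $\tau(N)=0$, so~\eqref{eq:catalytic} holds.

Regard $\cH_1\otimes\cH_2^{\otimes k}\otimes\cH_3^{\otimes\ell}$ as a subspace of $\cH^{\otimes n}$, and put
$$V=(B_kJ\otimes\II)L,\qquad\Gamma(M)=(B_k\otimes\II)^\dagger M(B_k\otimes\II),\qquad\omega=(\theta\otimes\tau)\circ\Gamma.$$
The map $\Gamma$ is unital and completely positive, so $\omega$ is a state. By Lemma~\ref{lem:space} and~\eqref{eq:chain}, $\Gamma$ maps $\cS^{\otimes n}$ into $\cT_{m_k}\otimes\cS_3^{\otimes\ell}$. Writing $J^\dagger tJ=\theta(t)\II+\Delta(t)$ and using~\eqref{eq:catalytic}, we find for $M\in\cS^{\otimes n}$ that
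$$V^\dagger MV=\omega(M)\,\II+L^\dagger\,(\Delta\otimes\id)\big(\Gamma(M)\big)\,L.$$
Lemma~\ref{lem:qubit} completes the proof.
\end{proof}

\subsection{Failure of uniform reverse hypercontractivity}

\begin{theorem}\label{thm:RHC}
Let $s$, $r$ and $d$ be as in Section~\ref{sec:construction}. There are a unital channel $\Phi$ on $M_d$, self-adjoint for the Hilbert-Schmidt inner product, and a constant $K$ with the following properties.
\begin{enumerate}
\item[{\rm(i)}] For every $n$ the channel $\Phi^{\otimes n}$ is strictly positive, and there are $p_n<0<q_n<1$ such that $\|\Phi^{\otimes n}(X)\|_{p_n}\geq\|X\|_{q_n}$ for all $X>0$.
\item[{\rm(ii)}] For $n\geq2$, with the minimum taken over unit vectors,
$$\mu_n:=\min_{\psi,\psi'}\ \bra\psi\Phi^{\otimes n}\big(\ket{\psi'}\bra{\psi'}\big)\ket\psi\leq K^n\,2^{-2^{s(n-2)}}.$$
\item[{\rm(iii)}] For all $p<0<q$ and $c>0$, and all sufficiently large $n$, there is $X>0$ with $\|\Phi^{\otimes n}(X)\|_p<c^n\|X\|_q$.
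\end{enumerate}
\end{theorem}

\begin{proof}
Make the standard choice and let $\Lambda=\cN^*\circ\cN$. This map is completely positive and self-adjoint, and its Kraus operators $N_b$ span $\cS$. By Theorem~\ref{thm:transitive} and compactness, $\tr(h\Lambda(h))\geq c_0(\tr h)^2$ for all $h\geq0$ and some $c_0>0$. Hence $\frac12\tr(h\Lambda(h))-\ln\det h$ attains its minimum over $h>0$, and a minimizer satisfies $\Lambda(h)=h^{-1}$. Define
$$\Phi(X)=h^{1/2}\Lambda(h^{1/2}Xh^{1/2})h^{1/2}.$$
This map is completely positive, unital and self-adjoint, and therefore trace-preserving. With $G=(h^{1/2})^{\otimes n}$ we have
\begin{align}\label{eq:entries}
\bra\psi\Phi^{\otimes n}\big(\ket{\psi'}\bra{\psi'}\big)\ket\psi=\sum_{b_1,\dots,b_n}\big|\bra\psi G(N_{b_1}\otimes\dots\otimes N_{b_n})G\ket{\psi'}\big|^2.
\end{align}

(i) Theorem~\ref{thm:transitive} and~\eqref{eq:entries} give $\mu_n>0$ for every $n\geq1$, which is strict positivity. Put $\delta=\mu_n/2$. The map $\Psi(X)=(\Phi^{\otimes n}(X)-\delta\tau(X)\II)/(1-\delta)$ is positive, unital and trace-preserving. The eigenvalues of $Y=\Psi(X)$ are thus a doubly stochastic image of those of $X$, so $\|Y\|_q\geq\|X\|_q$ for $0<q<1$. The classical inequality of~\cite{MOS13} states that
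$$\|(1-\delta)f+\delta\,\E f\|_p\geq\|f\|_q\qquad\text{if } f>0,\quad p<q<1,\quad 1-\delta\leq\frac{1-q}{1-p}.$$
Apply it to the eigenvalues of $Y$ with $q=-p=\delta/2$, and note that $\Phi^{\otimes n}(X)=(1-\delta)Y+\delta\tau(Y)\II$.

(ii) Use Proposition~\ref{prop:code} with $\ell=1$ and $k=n-2$. Two orthonormal vectors $\xi,\xi'$ in the range of $V$ satisfy $|\bra\xi M\ket{\xi'}|\leq4m_k\|M\|$ for all $M\in\cS^{\otimes n}$. Choose unit vectors $\psi,\psi'$ such that $G\psi$ and $G\psi'$ are proportional to $\xi$ and $\xi'$. Then~\eqref{eq:entries} is at most $16m_k^2\big(\|h\|^2\sum_b\|N_b\|^2\big)^n$, and~\eqref{eq:mk} gives the bound.

(iii) Let $\psi'$ attain $\mu_n$ and take $X=\ket{\psi'}\bra{\psi'}+\mu_n\II$. Then $\|X\|_q\geq d^{-n/q}$. The smallest eigenvalue of $\Phi^{\otimes n}(X)$ is $2\mu_n$, so $\|\Phi^{\otimes n}(X)\|_p\leq2\mu_nd^{n/|p|}$. Now apply (ii).
\end{proof}

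\begin{remark}
The theorem concerns a single channel and exponents of opposite signs. It makes no claim about exponents of the same sign, nor about the exact tensorization of the $1$-log-Sobolev constant of depolarizing semigroups asked for in~\cite{BDR20}.
\end{remark}

%******************************************************************************
\section{Application: error exponents}

\subsection{Channel coding}

\begin{theorem}\label{thm:main}
Let $s\geq1$ and $r$ be integers with $2^r\geq400(s+1)$. There is a rational channel $\cN$ with input dimension $2^{r+2}+400(s+1)+20$ such that:
\begin{enumerate}
\item[{\rm(i)}] For every $n$, no two outputs of $\cN^{\otimes n}$ are orthogonal. That is, $C_0(\cN)=0$.
\item[{\rm(ii)}] For all $0\leq k\leq n-2$, $n$ uses of $\cN$ transmit $r(n-k-1)$ qubits with error at most $6\cdot2^{-2^{sk}}$.
\item[{\rm(iii)}] $Q(\cN)=r$ and $r\leq C(\cN)\leq\log\big(2^r+400(s+1)+22\big)$.
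\end{enumerate}
In particular, at every rate $0<R<Q(\cN)$ the optimal error, for classical or quantum messages, is non-zero for all large $n$ and is at most $2^{-2^{\Omega(n)}}$.
\end{theorem}

\begin{proof}
Take the channel~\eqref{eq:channel} with the standard choice. Part (i) is Theorem~\ref{thm:transitive}.

For (ii), encode with the isometry $V$ of Proposition~\ref{prop:code}, where $\ell=n-k-1$. If $K_a$ are the Kraus operators of $\cN^{\otimes n}$, the adjoint of its complementary channel is
$$\Xi(Y)=\sum_{a,b}Y_{ab}K_a^\dagger K_b.$$
This map is unital and completely positive, and its range lies in $\cS^{\otimes n}$. So $Y\mapsto V^\dagger\Xi(Y)V$ is within completely bounded distance $4|m_k|$ of $Y\mapsto\omega(\Xi(Y))\II$. The latter is the adjoint of a constant channel. By Proposition~\ref{prop:KSW} there is a decoder with error at most
\begin{align}\label{eq:error}
4\sqrt{|m_k|}.
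\end{align}
By~\eqref{eq:mk} this equals $4\sqrt2\cdot2^{-2^{sk}}$.

For $0<R<r$, the choice $k=\lfloor(1-R/r)n\rfloor-1$ gives rate at least $R$ and error $2^{-2^{\Omega(n)}}$. Hence $C(\cN)\geq Q(\cN)\geq r$. The upper bounds in (iii) are proved in Appendix~\ref{app:capacity}.
\end{proof}

The smallest case is $s=1$ and $r=10$, with input dimension $4916$. For $s=1$ the difference $C(\cN)-Q(\cN)$ is $O(2^{-r})$.

\begin{remark}
The error in (ii) does not depend on $n$. Thus $n$ uses transmit $nQ(\cN)-O(\log\log(1/\varepsilon))$ qubits with error $\varepsilon$. Like zero-error capacity itself, the effect depends on exact algebraic relations: mixing $\cN$ with any amount of a constant channel restores an exponential lower bound on the error.
\end{remark}

\subsection{Distributed hypothesis testing}

Suppose that Alice and Bob share $n$ copies of one of two bipartite states. Each measures locally and sends $o(n)$ bits to a referee, who must decide between the null and the alternative hypothesis. For classical distributions with a strictly positive alternative, Shalaby and Papamarcou~\cite{SP92} proved a strong converse. If the two hypotheses have the same marginals, it implies that the Type~II error exponent is zero for every fixed bound in $(0,1)$ on the Type~I error. Sreekumar, Hirche, Cheng and Berta~\cite{SHCB} prove quantum versions for product alternatives, using~\cite{BDR20}, and under support and commutativity assumptions.

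Classically, strict positivity says that all pairs of local outcomes have positive probability. This property does not suffice for quantum states, even when it holds for every number of copies.

\begin{corollary}\label{cor:testing}
There is a finite-dimensional state $\rho_{AB}$ with maximally mixed marginals such that $\tr[\rho_{AB}^{\otimes n}(X\otimes Y)]>0$ for all $n$ and all non-zero $X,Y\geq0$, and with the following property. For the maximally mixed null hypothesis and the alternative $\rho_{AB}$, and all large $n$, there are tests in which each party sends at most $\sqrt n$ bits, the Type~I error tends to zero, and the Type~II error is at most $2^{-\Omega(n^2)}$.
\end{corollary}

\begin{proof}
Take $\Phi$ from Theorem~\ref{thm:RHC} with $s=160$ and $r=16$, so that $d<2^{19}$. Let $\rho_{AB}=(\id\otimes\Phi)(\ket{\Omega_d}\bra{\Omega_d})$. Its marginals are maximally mixed, and
$$\tr[\rho_{AB}^{\otimes n}(X\otimes Y)]=\tau\big(Y\Phi^{\otimes n}(X^T)\big)>0.$$

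Put $b=\lfloor\frac1{80}\log n\rfloor$ and $N=b\,d^{2b}$. For large $n$ we have $N\leq\sqrt n$ and $bN\leq n$. Let $\psi,\psi'$ attain $\mu_b$. On each of $N$ disjoint blocks of $b$ copies, Alice tests for the complex conjugate of $\psi'$ and Bob tests for $\psi$. They send their $N$ outcomes, and the referee accepts the null hypothesis if both tests succeed on some block.

On one block both tests succeed with probability $d^{-2b}$ under the null hypothesis and $d^{-b}\mu_b$ under the alternative. So the Type~I error is at most $\mathrm e^{-b}$ and the Type~II error is at most $N\mu_b$. Since $2^{160(b-2)}\geq2^{-480}n^2$, Theorem~\ref{thm:RHC}(ii) gives the claim.
\end{proof}

\subsection{How fast can the error decay?}

For rational channels there is a general limit, which we derive in Appendix~\ref{app:lower} from a known bound on minima of polynomials.

\begin{prop}\label{prop:lower}
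Let $\cM$ be a rational channel with input dimension $d\geq2$ and $C_0(\cM)=0$. There is a constant $K$ such that every code sending one bit through $\cM^{\otimes n}$ has average error probability at least $2^{-2^{Kd^n}}$.
\end{prop}

No bound of any form holds for all channels.

\begin{prop}\label{prop:fast}
Let $r\geq10$ be an integer and let $(\varepsilon_n)$ be any sequence of positive numbers. There is a channel $\cN$ with input dimension $2^{r+2}+820$, $C_0(\cN)=0$ and $Q(\cN)=r$ such that, for infinitely many $n$, $n$ uses of $\cN$ transmit $r(n-\sqrt n)$ qubits with error at most $\varepsilon_n$.
\end{prop}

\begin{proof}
Take $s=1$, $\gamma=8$ and $m_0=4\cos\vartheta$, so that $m_k=4\cos(2^k\vartheta)$. For each $k_0$, the set of $\vartheta$ such that $4\sqrt{|m_k|}<\varepsilon_{(k+1)^2}$ for some $k\geq k_0$ is open. It is dense, since it contains the zeros of $\cos(2^k\vartheta)$ for all $k\geq k_0$. Only countably many $\vartheta$ make $m_0$ algebraic. By Baire's theorem, there is a $\vartheta$ for which $m_0$ is transcendental and the inequality holds for infinitely many $k$.

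Theorem~\ref{thm:transitive}, the bound~\eqref{eq:error} and Appendix~\ref{app:capacity} hold for all parameters allowed in Section~\ref{sec:construction}. Taking $n=(k+1)^2$ gives the codes. We may assume that $\varepsilon_n\to0$. Then $\inf_k|m_k|=0$, and since~\eqref{eq:error} is independent of $n$, we also have $Q(\cN)\geq r$.
\end{proof}

%******************************************************************************
\appendix

\vspace{.3in}
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Proof of the upper bounds in Theorem~\ref{thm:main}(iii)}\label{app:capacity}

We use the regularized coherent information and Holevo information formulas for $Q$ and $C$~\cite{Wat18}. Let $\cN'$ be the channel that measures and outputs the block label $i\in\{1,2,3\}$, transmits $\cH_1$ and $\cH_2$ noiselessly, and applies $\cN_3$ on $\cH_3$. The receiver can simulate $\cN$ from $\cN'$, so it suffices to bound the capacities of $\cN'$.

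Consider $n$ uses and condition on the labels. Let $\ell$ be the number of labels equal to $3$. The records $\mathbf j=(j_1,\dots,j_\ell)$ and $\mathbf U=(U_1,\dots,U_\ell)$ are uniform and independent of the input. Let $F_{\mathbf j}$ denote the $\ell$ qubits that are depolarized, taken after $\mathbf U$ is applied and before the depolarization. Let $\bar{\mathbf j}$ be obtained from $\mathbf j$ by exchanging $1$ and $2$. Depolarizing $F_{\mathbf j}$ is equivalent to discarding it. The remaining quantum output $B$ consists of $F_{\bar{\mathbf j}}$ and a system of dimension at most $2^{rn}$, because $\dim\cH_1$ and $\dim\cH_2$ are at most $2^r$.

\paragraph{Quantum capacity:}
For a purified input, the coherent information is the average, over labels and records, of
$$H(B)-H(F_{\mathbf j})\leq rn+H(F_{\bar{\mathbf j}})-H(F_{\mathbf j}),$$
where $H$ is the von Neumann entropy. For fixed labels and $\mathbf U$, the strings $\mathbf j$ and $\bar{\mathbf j}$ have the same distribution. The last two terms therefore cancel on average, and $Q(\cN')\leq r$.

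\paragraph{Classical capacity:}
We may restrict to ensembles of pure inputs. Given the input, the labels and the records, we then have $H(B)=H(F_{\mathbf j})$. The swap operator on two copies of $F_j$ is $\frac12\sum_{g\in\cG_j}g\otimes g$. Conjugating by $U\otimes U$ and averaging gives $\frac12(\II+3P_2\otimes P_{2^{r+1}})$, where
$$P_D=\frac1{D^2-1}\sum_{g\neq\II}g\otimes g=\frac{D\,\mathrm{Swap}-\II}{D^2-1},\qquad\|P_D\|=\frac1{D-1},$$
and the sum is over the Pauli strings in dimension $D$. The records of different uses are independent, so the expected purity of $F_{\mathbf j}$ is at most $(\eta/2)^\ell$, where $\eta=1+3/(2^{r+1}-1)$. By Jensen's inequality, $\E\,H(F_{\mathbf j})\geq\ell\log(2/\eta)$.

Put $\kappa_1=20$, $\kappa_2=400(s+1)$ and $\kappa_3=2^r\eta\leq2^r+2$. Each use with label $3$ contributes a factor $2^{r+1}$ to $\dim B$. Conditioned on the labels $i_1,\dots,i_n$, the Holevo information is thus at most $\sum_t\log\kappa_{i_t}$. The total Holevo information is at most
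$$H(i_1,\dots,i_n)+\E\sum_{t=1}^n\log\kappa_{i_t}\leq n\log(\kappa_1+\kappa_2+\kappa_3),$$
which gives $C(\cN')\leq\log(2^r+400(s+1)+22)$.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use the following case of~\cite[Theorem~1]{JPT13}. Suppose that two integer polynomials in $\nu\geq2$ real variables have a compact connected set of common zeros, and let $f$ be a third integer polynomial. Assume that all three have degree at most $4$ and coefficients bounded in absolute value by $A\geq2\nu+4$. Then the minimum of $f$ on that set is either zero or at least $(2^{4-\nu/2}A\,4^\nu)^{-\nu8^\nu}$ in absolute value.

Consider
$$f_n(\psi,\psi')=\tr\big[\cM^{\otimes n}(\ket\psi\bra\psi)\,\cM^{\otimes n}(\ket{\psi'}\bra{\psi'})\big]$$
on the product of two unit spheres. It is a real quartic polynomial in $\nu=4d^n$ variables, and its minimum is positive because $C_0(\cM)=0$. If $D$ is a common denominator for the matrix entries of $\cM^*\circ\cM$, then $D^nf_n$ has integer coefficients of size $2^{O(n)}$. The quoted bound yields $\min f_n\geq2^{-2^{O(d^n)}}$.

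By bilinearity, $\tr(\rho\rho')\geq\min f_n$ for any two outputs $\rho,\rho'$ of $\cM^{\otimes n}$. Their squared fidelity $F$ is at least $\tr(\rho\rho')$. By the Fuchs-van de Graaf inequality~\cite{Wat18}, the average error in discriminating them is at least $\frac12(1-\sqrt{1-F})\geq\frac14\min f_n$.\qed

%******************************************************************************
\end{document}
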